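# ONE CONDITIONAL EXPECTILE DETERMINES AN ELLIPTICAL DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elliptical distributions with the same location and scatter parameters share their Kriging predictor, which is the conditional expectile of level 1/2. We ask whether two of them can share the conditional expectile of another level, and prove that they cannot. No density, moment or consistency assumption is needed. The same statement for quantiles is false. Both facts come from a sharp threshold: a conditional scale defined by an increasing score of growth order $p$ determines every elliptical distribution if and only if $p\ge1$. In particular, the conditional absolute moment of order $p$ is determining exactly when $p\geq 1$, which extends the classical case of the conditional variance. Among the $L^{1+p}$-quantiles that interpolate between the quantile and the expectile, only the expectile is determining. For consistent elliptical random fields the threshold disappears, and each of these predictors, at one site and on any open set of observations, determines the law of the field.

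**Keywords:** *Elliptical distribution; Expectile; Quantile; Conditional moment; Characterization; Kriging.*

**AMS Classification:** 62E10; 60E05; 60G60; 45D05

## 1. Introduction

Kriging predicts the value $X_2$ of a random field at one site by an affine function $\mu_{2|1}$ of its values $X_1\in\mathbb R^N$ at other sites. In an elliptical model, this predictor depends on the location $\mu$ and the scatter matrix $\Sigma$, and carries no information on the radial distribution. Maume-Deschamps et al. (2017, 2018) replaced the mean by quantiles and by the expectiles of Newey and Powell (1987). Their formula for the conditional expectile has the form
$$e_\alpha(X_2|X_1=x_1)=\mu_{2|1}+\sigma_{2|1}\,h(q_1),\qquad q_1=(x_1-\mu_1)^T\Sigma_{11}^{-1}(x_1-\mu_1).\tag{1.1}$$
They compute the curve $h$ from the radial distribution in several models, and point out that their predictors require this distribution to be known. Usseglio-Carleve (2018) later estimated extreme conditional risk measures from two tail parameters.

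We study the inverse problem. *Can two different elliptical distributions with the same $\mu$ and $\Sigma$ have the same predictor (1.1) at one fixed level $\alpha\ne\frac12$?* Expectiles of all levels characterize a distribution, but here only one number is known about each conditional distribution.

The closest earlier results concern conditional moments. Kelker (1970) and Cambanis et al. (1981) characterized Gaussian distributions among elliptical ones through conditional properties, such as a constant conditional variance. More generally, the conditional variance function determines an elliptical distribution (Szabłowski, 1987; see Bryc, 1995, Chapter 4). This case reduces to a first order differential equation. Bryc (1988) studied conditional absolute moments of any order $p>0$. He proved in particular that they determine the Gaussian distribution, and observed that general orders are harder than $p=2$. In a different model, Barnes et al. (2024) proved that a linear posterior median under Gaussian noise forces a Gaussian prior. We know of no uniqueness theorem covering arbitrary elliptical distributions and general orders, and of none for expectiles or quantiles.

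We prove that one conditional expectile always determines the distribution (Theorem 4.4). This is the boundary case of a general result. For a class of conditional scales containing expectiles and all absolute moments, uniqueness holds if and only if the growth order is at least one (Corollary 5.2). Below that order, and for quantiles, we construct continua of elliptical densities with the same predictor.

Section 2 sets up the conditional distributions. Section 3 turns the problem into a linear integral equation with a positive kernel. Section 4 proves uniqueness, and Section 5 gives the counterexamples. Section 6 treats random fields, with one proof deferred to the Appendix.

## 2. Elliptical distributions

We use the representation of Cambanis et al. (1981) as a definition. Throughout, $N\ge1$.

**Definition 2.1.** *A random vector $X=(X_1,X_2)\in\mathbb R^N\times\mathbb R$ is elliptical with parameters $\mu,\Sigma$ and radius $R$ if $X\overset d=\mu+R\Lambda U$. Here $\Lambda\Lambda^T=\Sigma$ is invertible, $U$ is uniform on the unit sphere of $\mathbb R^{N+1}$, and $R>0$ is independent of $U$.*

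We exclude an atom of $R$ at $0$ because it has no effect on the conditional distributions given $X_1\ne\mu_1$. With the usual block notation, set
$$\mu_{2|1}=\mu_2+\Sigma_{21}\Sigma_{11}^{-1}(X_1-\mu_1),\qquad \sigma_{2|1}^2=\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12},$$
$$Q=(X_1-\mu_1)^T\Sigma_{11}^{-1}(X_1-\mu_1),\qquad Y=(X_2-\mu_{2|1})/\sigma_{2|1}.$$
The *generating measure* of $X$ is
$$m(dt)=t^{-(N-1)/2}\,\mathbb P(R^2\in dt),\qquad t>0.$$
It is enough to know $m$ up to a positive factor. If $X$ has a density, then $m(dt)=g(t)dt$, where $g$ is the usual generator up to such a factor. Let $\omega\le\infty$ be the right endpoint of the support of $m$. For $q,p>0$, define
$$G(q)=\int_{(q,\infty)}\frac{m(dt)}{\sqrt{t-q}},\qquad F_p(q)=\int_q^\infty(u-q)^{\frac p2-1}G(u)\,du.\tag{2.1}$$
The function $G$ is positive on $(0,\omega)$ and vanishes on $[\omega,\infty)$.

**Proposition 2.1** (Conditional distribution)**.** *The variable $Q$ has a density proportional to $q^{N/2-1}G(q)$. Given $X_1$, with $Q=q$, the variable $Y$ is symmetric and*
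$$\mathbb E_q[\phi(|Y|)]=\frac1{G(q)}\int_{(q,\infty)}\phi\big(\sqrt{t-q}\big)\frac{m(dt)}{\sqrt{t-q}}\tag{2.2}$$
*for measurable $\phi\geq0$. Moreover, with $\mathrm B$ the Beta function,*
$$F_p(q)=\mathrm B\big(\tfrac p2,\tfrac12\big)\int_{(q,\infty)}(t-q)^{\frac{p-1}2}m(dt).\tag{2.3}$$
*In particular, $F_p(q)=\mathrm B(\frac p2,\frac12)\,G(q)\,\mathbb E_q|Y|^p$ whenever $0<G(q)<\infty$.*

*Proof.* Take $\Lambda$ lower triangular. Then $Y=RU_{N+1}$ and $Q=R^2(1-U_{N+1}^2)$, where $1-U_{N+1}^2$ has the $Beta(\frac N2,\frac12)$ distribution. The law of $(Q,R^2)$ is thus proportional to
$$q^{N/2-1}(t-q)^{-1/2}\mathbb 1_{\{0<q<t\}}\,dq\,m(dt).$$
The pair $(Q,R^2)$, the sign of $U_{N+1}$ and the direction of $(U_1,\dots,U_N)$ are independent. This gives the first two claims. Fubini's theorem gives (2.3). □

Taking $p=1$, we get $F_1(q)=\pi\,m((q,\infty))<\infty$. Hence $G$ is finite almost everywhere and determines $m$. Also $\mathbb E_q|Y|<\infty$, so conditional expectiles exist without any moment assumption on $R$. We always use the version (2.2) of the conditional distribution.

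## 3. Conditional scales

### 3.1. General expression

By the symmetry of $Y$, it suffices to consider levels $\alpha\in(\frac12,1)$. All our predictors are M-functionals of scale in the sense of Huber (1981). We write $A\asymp A'$ when $A/A'$ lies between two positive constants.

**Definition 3.1.** *A score is a non-decreasing, left-continuous function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0+)=0$ and $\sup\psi>1$. It has order $p>0$ if it is continuous and there is $y_0>0$ such that $\psi(y_0)<1$, $\psi$ is $C^1$ on $[y_0,\infty)$, and $\psi'(y)\asymp y^{p-1}$ on that interval. The conditional $\psi$-scale is the solution $h(q)>0$ of*
$$\mathbb E_q\big[\psi\big(|Y|/h(q)\big)\big]=1.\tag{3.1}$$

If $\psi$ has order $p$ and $\mathbb E_q|Y|^p<\infty$, a solution exists by continuity. It is unique because (3.1) forces $\mathbb P_q(|Y|>y_0h(q))>0$, and $\psi$ is strictly increasing beyond $y_0$.

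For $0<p\le1$, the $L^{1+p}$-quantile of Chen (1996) is the solution $h$ of
$$\alpha\,\mathbb E(Y-h)_+^p=(1-\alpha)\,\mathbb E(h-Y)_+^p.$$
The expectile is the case $p=1$, and the quantile corresponds to $p=0$. Averaging over the sign of $Y$ gives the scores in Table 1.

| Functional | Score $\psi(y)$ | Order |
|---|---|---|
| $(\mathbb E\lvert Y\rvert^p)^{1/p}$, $p>0$ | $y^p$ | $p$ |
| Expectile | $\frac{2\alpha-1}{2(1-\alpha)}(y-1)_+$ | $1$ |
| $L^{1+p}$-quantile, $0<p<1$ | $1+\frac12\big[\frac\alpha{1-\alpha}(y-1)_+^p-(1-y)_+^p-(1+y)^p\big]$ | $p$ |
| Quantile | $\frac1{2(1-\alpha)}\mathbb 1_{\{y>1\}}$ | bounded score |

Table 1. Some functionals and their scores.

In the second and third rows $\psi(1)<1$, so $y_0$ may be taken slightly above $1$. We use the quantile score only when $|Y|$ has a density that is positive on an interval and zero elsewhere. Equation (3.1) then has a unique solution too.

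### 3.2. A linear equation

To a score $\psi$ we associate the non-negative kernel
$$w(v)=\frac1{\pi v}\int_{(0,\sqrt v)}\frac{y\,d\psi(y)}{\sqrt{v-y^2}},\qquad v>0.\tag{3.2}$$
For the expectile, $w(v)$ is proportional to $\sqrt{(v-1)_+}/v$. For the quantile, it is proportional to the first passage density of the $\frac12$-stable subordinator (see Bertoin, 1996), and the Gaussian case of the next lemma is the formula of Craig (1991).

**Lemma 3.1.** *Let $0<G(q)<\infty$ and $a>0$. Then $\mathbb E_q[\psi(|Y|/\sqrt a)]=1$ if and only if*
$$G(q)=\int_0^\infty w(v)\,G(q+av)\,dv.\tag{3.3}$$
*Furthermore, $\int_0^sw(v)dv\le\psi(\sqrt s)$ for every $s>0$.*

*Proof.* For $0<y<\sqrt s$, we have the classical integral
$$\int_{y^2}^s\frac{y\,dv}{\pi v\sqrt{(v-y^2)(s-v)}}=\frac1{\sqrt s}.$$
Integrating against $d\psi(y)$ gives $\int_0^sw(v)(s-v)^{-1/2}dv=\psi(\sqrt s)/\sqrt s$, which implies the last claim. Now take $s=(t-q)/a$ and integrate against $m(dt)$. By (2.2), the right side of (3.3) equals $G(q)\,\mathbb E_q[\psi(|Y|/\sqrt a)]$. □

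Once the curve $a(q)=h(q)^2$ is given, (3.3) is linear in $G$. It also says that
$$P_q(du)=w\Big(\frac{u-q}{a(q)}\Big)\frac{G(u)}{a(q)G(q)}\,\mathbb 1_{\{u>q\}}\,du\tag{3.4}$$
is a probability measure. We compare it with the probability measure
$$\nu_q(du)=\frac{(u-q)^{\frac p2-1}G(u)}{F_p(q)}\,\mathbb 1_{\{u>q\}}\,du.$$

**Lemma 3.2.** *Let $\psi$ have order $p$. There is $c\in(0,1)$, depending only on $\psi$, with the following property. If $q<\omega$ and $G(q),F_p(q)$ are finite, then for some $\beta(q)>q$,*
$$\nu_q\big((\beta(q),\omega)\big)\ge c,\qquad\text{and}\qquad c\,\nu_q\le P_q\le c^{-1}\nu_q\ \text{ on }(\beta(q),\omega).\tag{3.5}$$

*Proof.* All constants depend only on $\psi$. Choose $y_0<y_1<y_2$ with $\psi(y_2)<1$. Put $a=a(q)$, $V=|Y|/\sqrt a$ and $\beta(q)=q+y_1^2a$.

Since $y^p\le C(1+\psi(y))$, equation (3.1) gives $\mathbb E_qV^p\le2C$. Since $\psi(y)\le Cy^p$ for $y\geq y_2$, it also gives
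$$\mathbb E_q\big[V^p\mathbb 1_{\{V>y_2\}}\big]\ge(1-\psi(y_2))/C.\tag{3.6}$$
Hence $\mathbb E_qV^p\asymp1$, that is, $F_p(q)\asymp a^{p/2}G(q)$.

Let $v\ge y_1^2$. The range $y\le y_0$ contributes $O(v^{-3/2})$ to (3.2). The remaining range contributes an amount comparable to
$$v^{\frac p2-1}\int_{y_0/\sqrt v}^1\frac{x^p\,dx}{\sqrt{1-x^2}}\asymp v^{\frac p2-1}.$$
Thus $w(v)\asymp v^{p/2-1}$ for $v\geq y_1^2$, which proves the second part of (3.5).

Finally, Fubini's theorem gives
$$\nu_q\big((\beta(q),\omega)\big)=\frac{a^{p/2}G(q)}{F_p(q)}\,\mathbb E_q\Big[V^p\mathbb 1_{\{V>y_1\}}\int_{y_1^2/V^2}^1\frac{x^{\frac p2-1}}{\sqrt{1-x}}\,dx\Big].$$
The inner integral is bounded below on $\{V>y_2\}$, so (3.6) gives the first part. □

## 4. Uniqueness

### 4.1. A Liouville theorem

For a constant curve $a$, (3.3) is a convolution equation of the type solved by Choquet and Deny (1960) and Lau and Rao (1982). A general curve has no such invariance. We keep the classical idea of viewing a ratio of positive solutions as a harmonic function for the Doob transform (3.4), and deduce from (3.5) that this ratio is constant.

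In this subsection, $\psi$ has order $p$, we write $\gamma=p/2$, and the following holds.

**Assumption 1.** *$F_p$ is bounded on compact subsets of $(0,\infty)$.*

Let $D\subset(0,\omega)$ be a Borel set of full Lebesgue measure on which $G$ is finite. A bounded measurable $f:D\to\mathbb R$ is *harmonic* if $f(z)=P_z(f):=\int f\,dP_z$ for all $z\in D$. For $z\le\ell<\omega$, let $\nu_{z,\ell}$ be $\nu_z$ conditioned on $(\ell,\omega)$.

**Lemma 4.1.** *Let $f\ge0$ be harmonic, and let $x\in D$ satisfy $f(x)<\varepsilon$. For every $\ell\in[x,\omega)$, there are $z\in D\cap[x,\ell]$ and $\ell'\in[\ell,\omega)$ such that*
$$\nu_{z,\ell}\big((\ell',\omega)\big)\ge c,\qquad\nu_{z,\ell'}(f)\le\varepsilon/c^2.$$

*Proof.* Let $J=D\cap[x,\ell]$. By Assumption 1, $\inf_{z\in J}\nu_z((\ell,\omega))>0$. By (3.5),
$$P_z\big((\ell,\omega)\big)\ge c\min\big\{c,\nu_z\big((\ell,\omega)\big)\big\}.$$
So $P_z((\ell,\omega))\geq\delta$ on $J$, for some $\delta>0$.

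Put $i=\inf_Jf<\varepsilon$. If $\int_\ell^\omega f\,dP_z\ge\varepsilon P_z((\ell,\omega))$ held for all $z\in J$, harmonicity would give $f\ge i+(\varepsilon-i)\delta$ on $J$, contradicting the definition of $i$. Hence some $z\in J$ satisfies
$$\int_\ell^\omega f\,dP_z<\varepsilon P_z\big((\ell,\omega)\big).$$
Take $\ell'=\max\{\ell,\beta(z)\}$. Whichever term attains the maximum, (3.5) gives $\nu_{z,\ell}((\ell',\omega))\ge c$ and $P_z((\ell,\omega))\le c^{-1}\nu_z((\ell',\omega))$. It also gives $c\int_{\ell'}^\omega f\,d\nu_z\le\int_\ell^\omega f\,dP_z$. The result follows. □

**Proposition 4.2** (Liouville property)**.** *Under Assumption 1, every harmonic function is constant.*

*Proof.* Suppose that $f$ is harmonic and not constant. After an affine change, $\inf f=0$ and $\sup f=1$. Let $\varepsilon>0$ be small in terms of $c$ and $\gamma$, and put $\eta=\varepsilon/c^2$. Choose $x,y\in D$ with $f(x)<\varepsilon$ and $1-f(y)<\varepsilon$. Exchanging $f$ and $1-f$ if necessary, we assume $x<y$.

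*Case $\gamma\le1$.* Apply Lemma 4.1 to $f$, from $x$, at the level $y$. We get $z\le y\le\ell_0$ such that $\nu=\nu_{z,\ell_0}$ satisfies $\nu(f)\le\eta$.

We choose a second level by the rising sun argument of Riesz (1932). The function $s\mapsto\int_{\ell_0}^s(f-2\eta)d\nu$ is continuous on $[\ell_0,\omega]$, zero at $\ell_0$ and negative at $\omega$. It therefore attains its maximum at some $\ell<\omega$, and
$$\int_\ell^s(f-2\eta)\,d\nu\le0\qquad\text{for all }s\in[\ell,\omega].$$
Integrating over level sets, we see that $f$ has mean at most $2\eta$ under every probability measure on $(\ell,\omega)$ whose density with respect to $\nu$ is non-increasing there.

Now apply Lemma 4.1 to $1-f$, from $y$, at the level $\ell$. We get $z'\in[y,\ell]$ with $\nu_{z',\ell}(f)\ge c(1-\eta)$. On $(\ell,\omega)$, the density of $\nu_{z',\ell}$ with respect to $\nu$ is proportional to
$$\Big(\frac{u-z'}{u-z}\Big)^{\gamma-1}.$$
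This is non-increasing in $u$, because $z\le z'$ and $\gamma\le1$. Hence $c(1-\eta)\le2\eta$, which is false for small $\varepsilon$.

*Case $\gamma>1$.* For $0<\ell<\omega$, let $\lambda_\ell$ be the probability measure with density proportional to $G\,\mathbb 1_{(\ell,\omega)}$. It exists because $F_p(\ell/2)<\infty$. Put $c_1=2^{-\gamma}c$ and $\eta_1=2^\gamma\eta$.

*Claim.* Let $\varphi\in\{f,1-f\}$, and let $x_0<\ell$ be points of $D$ with $\varphi(x_0)<\varepsilon$ and $1-\varphi(\ell)\le2\eta_1$. Then some $\ell'\in[\ell,\omega)$ satisfies
$$\lambda_\ell\big((\ell',\omega)\big)\ge c_1,\qquad\lambda_{\ell'}(\varphi)\le\eta_1.$$

To prove the claim, take $z,\ell'$ from Lemma 4.1, applied to $\varphi$ from $x_0$ at the level $\ell$. On $(\ell,\omega)$, define
$$k(u)=(u-z)^{\gamma-1},\qquad k_1(u)=(u-\ell)^{\gamma-1},\qquad k_2(u)=(\ell-z)^{\gamma-1}.$$
Then $\max\{k_1,k_2\}\le k\le2^{\gamma-1}(k_1+k_2)$. So for some $j\in\{1,2\}$ we have $\int_{\ell'}^\omega k_jG\ge2^{-\gamma}\int_{\ell'}^\omega kG$. The probability measure on $(\ell,\omega)$ proportional to $k_jG$ thus gives mass at least $c_1$ to $(\ell',\omega)$. Under it, the conditional mean of $\varphi$ on $(\ell',\omega)$ is at most $\eta_1$.

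If $j=2$, this is the claim. If $j=1$, the measure is $\nu_\ell$. With $E=(\max\{\ell',\beta(\ell)\},\omega)$, (3.5) then gives
$$c_1\le\nu_\ell(E)=\int_E\varphi\,d\nu_\ell+\int_E(1-\varphi)\,d\nu_\ell\le\eta_1+\frac{1-\varphi(\ell)}c\le\eta_1+\frac{2\eta_1}c.$$
This is false for small $\varepsilon$, so the claim holds.

Apply the claim with $(\varphi,x_0,\ell)=(f,x,y)$. We get $\ell_0\ge y$ with $\lambda_{\ell_0}(f)\le\eta_1$. Strictly between $\ell_0$ and the median of $\lambda_{\ell_0}$, there is a point $\ell\in D$ with $f(\ell)\le2\eta_1$. This point also satisfies $\lambda_\ell(f)\le2\eta_1$. The claim applied to $(1-f,y,\ell)$ gives $\lambda_\ell(f)\ge c_1(1-\eta_1)$. These two bounds are incompatible for small $\varepsilon$. □

### 4.2. Characterization theorems

From now on, a prime marks the objects attached to a second vector $X'$, except in Section 5, where it denotes a derivative.

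**Theorem 4.3.** *Let $\psi$ have order $p>0$. Let $X$ and $X'$ be elliptical with the same $\mu$ and $\Sigma$, and let both satisfy Assumption 1. If their conditional $\psi$-scales agree almost everywhere on $(0,\min\{\omega,\omega'\})$, then $X\overset d=X'$.*

*Assumption 1 holds in each of the following cases.*

(i) *$p\ge1$ and $\mathbb E[R^{p-N}\mathbb 1_{\{R>1\}}]<\infty$. This condition only says that the conditional $p$-th moments are finite. It is automatic for $p\le N$.*

(ii) *$p<1$ and $X$ has a generator $g\in L^r_{loc}(0,\infty)$ for some $r>\frac2{1+p}$.*

*Proof.* Assume $\omega'\le\omega$, and put $a=h^2$. Let $D\subset(0,\omega)$ be a Borel set of full measure on which $G+G'$ is finite, and such that $h=h'$ on $D\cap(0,\omega')$.

By Lemma 3.1, both $G$ and $G'$ satisfy (3.3), with $a=a(q)$, at every $q\in D$. For $q\ge\omega'$, the equation for $G'$ reads $0=0$. By linearity, $\bar G=G+G'$ satisfies it too. So $h$ is also the conditional scale of the generating measure $m+m'$, which satisfies Assumption 1.

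Define $P_q$ by (3.4) with $\bar G$ in place of $G$. The equation for $G'$ says that $G'/\bar G$ is harmonic. By Proposition 4.2 it is constant. The constant lies in $(0,1)$, since $G$ and $G'$ are both positive near $0$. Thus $G'$ is almost everywhere a positive multiple of $G$. By (2.3) with $p=1$, $m'$ is a multiple of $m$, and so $R\overset d=R'$.

In case (i), (2.3) shows that $F_p$ is finite and non-increasing. In case (ii), split the integral in (2.3) at $t=q+1$. The far part is at most $m((q,\infty))$. The near part is locally bounded by Hölder's inequality, since the conjugate exponent of $r$ is smaller than $\frac2{1-p}$. □

The expectile score has order $1\le N$, so case (i) always applies to it.

**Theorem 4.4** (One expectile suffices)**.** *Let $\alpha\in(0,1)$, $\alpha\ne\frac12$. Let $X$ and $X'$ be any two elliptical vectors with the same $\mu$ and $\Sigma$. Suppose that*
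$$e_\alpha(X_2|X_1=x_1)=e_\alpha(X_2'|X_1'=x_1)$$
*for Lebesgue-almost every $x_1$ in the intersection of the supports of $X_1$ and $X_1'$. Then $X\overset d=X'$.*

### 4.3. Examples

The proof that $m'$ is proportional to $m$ did not use the normalization of these measures. For expectiles, it applies to all non-zero measures that are finite on every half-line $(q,\infty)$, $q>0$. We use this to classify the simplest curves.

**Corollary 4.5.** *Suppose that, at one level $\alpha>\frac12$, the expectile curve satisfies $h(q)^2=b_0+b_1q$ almost everywhere on $(0,\omega)$. Then $X$ is Gaussian if $b_1=0$ and Student if $b_1>0$. If $b_1<0$, then $X$ is of Pearson type II or has a constant radius.*

*Proof.* It suffices to find, in each case, one measure of the stated type with the given curve.

The measures $e^{-kt}dt$, $k>0$, give all positive constant curves.

If $b_1>0$, then $b_0\ge0$. For $k>1$, the measure $(t+b_0/b_1)^{-k}dt$ gives $h^2=d_k\,(q+b_0/b_1)$ by scaling. The coefficient $d_k$ is continuous in $k$. Since $h\asymp\mathbb E_q|Y|$, it tends to $\infty$ as $k\downarrow1$ and to $0$ as $k\to\infty$. So it takes the value $b_1$.

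If $b_1<0$, then $\omega<\infty$. The bound $|Y|\le\sqrt{\omega-q}$ gives $h^2\le(2\alpha-1)^2(\omega-q)$. Thus $h^2=|b_1|(\omega-q)$ with $|b_1|\le(2\alpha-1)^2$. Equality is attained by the Dirac mass at $\omega$. For $(\omega-t)_+^{k-1}dt$, $k>0$, the ratio $Y^2/(\omega-q)$ is $Beta(\frac12,k)$, and these measures give all smaller positive values of $|b_1|$. □

**Remark 1.** The matrix $\Sigma$ must be given in Theorem 4.4. For the generator $(1+t)^{-k}$, the predictor is $\mu_{2|1}+\sigma_{2|1}\sqrt{d_k(1+q_1)}$, so a change of $k$ can be offset by a change of $\Sigma_{22}$.

## 5. Non-uniqueness below order one

### 5.1. General construction

By (2.3), an atom of $m$ at $t_0$ contributes a multiple of $(t_0-q)^{(p-1)/2}$ to $F_p(q)$ for $q<t_0$. This is bounded exactly when $p\ge1$. For $p<1$, a strong integrable singularity of $g$ also violates Assumption 1. We now show that uniqueness can then fail.

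**Theorem 5.1.** *Let $\psi$ be a score of order $p\in(0,1)$, or the quantile score, in which case we set $p=0$. Let $1\le r<\frac2{1+p}$. For all $N$, $\mu$ and $\Sigma$, there is a continuum of distinct elliptical distributions with the same conditional $\psi$-scale. Their generators belong to $L^r(0,\infty)$, are positive on $(0,2)$ and vanish beyond $2$.*

*Proof.* Fix $\theta$ with $\frac{1+p}2<\theta<\frac1r$.

*Step 1: a solution supported in $(0,1)$.* For the generator $g_0(t)=(1-t)^{-\theta}\mathbb 1_{\{t<1\}}$, the function $G_0(q)$ is a multiple of $(1-q)^{1/2-\theta}$ on $(0,1)$. The ratio $Y^2/(1-q)$ is conditionally $Beta(\frac12,1-\theta)$. So the squared conditional scale is $a_0(1-q)$ for some $a_0>0$, and (3.3) reads
$$\int_0^{1/a_0}w(v)(1-a_0v)^{\frac12-\theta}dv=1.$$
Since $\frac p2<\theta-\frac12$, it follows that
$$\tau:=\int_0^{1/a_0}w(v)(1-a_0v)^{-\frac p2}dv<1.\tag{5.1}$$

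*Step 2: a second solution, reaching beyond $1$.* The generator $(2-t)_+$ gives the $C^1$ function $G_*(q)=\frac43(2-q)_+^{3/2}$. We look for $K$ such that $G_*(q)+K(1-q)\mathbb 1_{\{q<1\}}$ satisfies (3.3) on $(0,1)$ with $a=a_0(1-q)$. In the variable $x=1-q$, this is the equation $K=H+\mathcal TK$, where
$$\mathcal TK(x)=\int_0^{1/a_0}w(v)K\big(x(1-a_0v)\big)dv,$$
$$H(x)=\int_0^\infty w(v)\,G_*\big(1+x(a_0v-1)\big)dv-G_*(1-x).$$
Consider the Banach space of functions $K\in C^1(0,1]$ with finite norm
$$\|K\|=\sup_{0<x\le1}x^{\frac p2}\big(|K(x)|+x|K'(x)|\big).$$
The operator $\mathcal T$ commutes with $x\frac d{dx}$, so (5.1) gives $\|\mathcal T\|\le\tau<1$.

The integrand of $H$ vanishes unless $|x(a_0v-1)|\le1$, which forces $v\le2/(a_0x)$. The functions $G_*$ and $G_*'$ are bounded on $[0,\infty)$. By the last claim of Lemma 3.1,
$$|H(x)|+x|H'(x)|\le C\Big(1+\psi\big(\sqrt{2/(a_0x)}\big)\Big)\le C_1x^{-\frac p2}.$$
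Thus $\|H\|<\infty$, and $K=\sum_{n\ge0}\mathcal T^nH$ is a solution of finite norm.

*Step 3: back to generators.* Let $IK(x)=\int_0^x(x-s)^{-1/2}K(s)ds$, and define
$$k(x)=\frac1\pi(IK)'(x)=\frac1{\pi\sqrt x}\int_0^1\frac{\frac12K(xs)+xsK'(xs)}{\sqrt{1-s}}\,ds.$$
Then $|k(x)|\le C_2x^{-(1+p)/2}\le C_2x^{-\theta}$ on $(0,1]$. Since $p<1$, the function $k$ is integrable and $IK(0+)=0$. Hence $I(Ik)(x)=\pi\int_0^xk=IK(x)$. The Abel transform $I$ is injective, so $Ik=K$.

For $\lambda\ge C_2$, set
$$g_\lambda(t)=(2-t)_++\big[k(1-t)+\lambda(1-t)^{-\theta}\big]\mathbb 1_{\{t<1\}}.$$
Then $g_\lambda(t)\ge(2-t)_+$ and $g_\lambda\in L^r$. After normalization, $g_\lambda$ is a generator in every dimension. No two of these functions are proportional. The associated function (2.1) is
$$G_\lambda(q)=G_*(q)+K(1-q)\mathbb 1_{\{q<1\}}+\lambda G_0(q).$$
By Steps 1 and 2 and Lemma 3.1, the conditional scale equals $\sqrt{a_0(1-q)}$ for $q<1$, whatever $\lambda$. For $1<q<2$, the conditional distribution (2.2) does not involve $\lambda$. □

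Together with Theorem 4.3, this gives the threshold.

**Corollary 5.2** (Sharp threshold)**.** *Fix $N$, $\mu$, $\Sigma$ and a score of order $p$. The conditional scale determines the distribution, among all elliptical distributions for which it is defined, if and only if $p\ge1$. In particular:*

- *The function $q\mapsto\mathbb E_q|Y|^p$ is determining if and only if $p\ge1$.*
- *For $0\le p\le1$ and $\alpha\ne\frac12$, the conditional $L^{1+p}$-quantile of level $\alpha$ is determining if and only if it is the expectile.*

*For $0<p<1$, uniqueness among generators in $L^r_{loc}$ holds if $r>\frac2{1+p}$ and fails if $1\le r<\frac2{1+p}$.*

### 5.2. Quantile example

For quantiles there is also a closed-form family. Let $\frac12<\theta_1<\theta_2<1$ and $\zeta(t)=\frac{t-1}{2-t}$. For $\lambda\geq0$, define on $(0,2)$ the integrable generator
$$g_\lambda(t)=(2-t)^{-\frac32}\phi_\lambda(\zeta(t)),\qquad\phi_\lambda(\zeta)=\begin{cases}\zeta^{-\theta_1},&\zeta>0,\\ C|\zeta|^{-\theta_1}+\lambda|\zeta|^{-\theta_2},&\zeta<0.\end{cases}$$
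Let $B_j\sim Beta(\frac12,1-\theta_j)$ and $\kappa=2(1-\alpha)$, and define $a_0$ by $\mathbb P(B_2>a_0)=\kappa$. Then $\mathbb P(B_1>a_0)<\kappa$, and we take
$$C=\frac{(1-\kappa)\,\mathrm B(1-\theta_1,\theta_1-\frac12)}{\mathrm B(\frac12,1-\theta_1)\,\big(\kappa-\mathbb P(B_1>a_0)\big)}>0.$$
We have $\zeta(t)-\zeta(q)=\frac{t-q}{(2-t)(2-q)}$. So, given $Q=q$, the variable $\zeta(R^2)$ has a density proportional to $(\zeta-\zeta(q))^{-1/2}\phi_\lambda(\zeta)$ on $(\zeta(q),\infty)$.

For $q<1$, the part with exponent $\theta_2$ puts the fraction $\kappa$ of its mass above $(1-a_0)\zeta(q)$. By the choice of $C$, so does the part with exponent $\theta_1$. For $q>1$, the parameter $\lambda$ plays no role. Hence the conditional $\alpha$-quantile is the same for all $\lambda\ge0$.

## 6. Elliptical random fields

A consistent elliptical random field, in the sense of Kano (1994), has the form $X(s)=\mu(s)+\xi W(s)$. Here $W$ is a centered Gaussian field and $\xi>0$ is an independent random variable. Fix sites $s_1,\dots,s_N,s$ at which $W$ has an invertible covariance matrix $\Sigma$, and put $X_1=(X(s_1),\dots,X(s_N))$ and $X_2=X(s)$. Then
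$$g(t)\propto\mathbb E\big[\xi^{-N-1}e^{-t/(2\xi^2)}\big],\qquad G(q)\propto\mathbb E\big[\xi^{-N}e^{-q/(2\xi^2)}\big].\tag{6.1}$$
The singularities of Section 5 cannot occur in this model. Quantiles still need a separate argument, because their score has no positive order.

**Proposition 6.1.** *If two distributions of the form (6.1), with the same $\mu$ and $\Sigma$, have the same conditional quantile curve on $(0,\infty)$ at one level $\alpha\ne\frac12$, then they are equal.*

The proof is given in Section 8.

**Theorem 6.2.** *Let $\mu+\xi W$ and $\mu+\xi'W$ be two consistent elliptical fields. Let $\psi$ be the quantile score, or a score of any order $p>0$ for which the conditional $p$-th moments are finite. If the two conditional $\psi$-scales agree on a set with an accumulation point in $(0,\infty)$, then the two fields have the same law.*

*Proof.* By (6.1), $g$ extends holomorphically to the right half-plane, with $|g(z)|\le g(\operatorname{Re}z)$. The same holds for $G$. By dominated convergence,
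$$\Theta(q,a)=\mathbb E_q\big[\psi(|Y|/\sqrt a)\big]=\frac{2\sqrt a}{G(q)}\int_0^\infty\psi(y)\,g(q+ay^2)\,dy$$
is real-analytic on $(0,\infty)^2$. Moreover, $\Theta(q,a)=\int\mathbb P_q(|Y|>y\sqrt a)\,d\psi(y)$, and $|Y|$ has a positive continuous density. Fatou's lemma thus gives $\partial_a\Theta<0$. By the implicit function theorem, $h$ is real-analytic. So is $h'$, and therefore $h=h'$ on $(0,\infty)$.

For a score of order $p$, case (i) or (ii) of Theorem 4.3 applies. For the quantile we use Proposition 6.1. In both cases $g$ and $g'$ are proportional, and uniqueness of the Laplace transform in (6.1) gives $\xi\overset d=\xi'$. □

## 7. Conclusion

Given $\mu$ and $\Sigma$, the conditional expectile of level $\frac12$ says nothing about the radius, while the conditional expectile of any other level determines its law. No misspecified elliptical model with these parameters can therefore reproduce the exact expectile predictor, even at a single level. Expectiles have the smallest growth order for which this holds without regularity assumptions. For consistent fields, quantiles and all lower orders are determining as well.

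Some cases remain open. The $L^{1+p}$-quantiles with $p>1$ have non-monotone scores and are not covered. We have not settled the endpoint $r=\frac2{1+p}$ in Corollary 5.2, nor the case of quantiles for general bounded generators. Recovering the generator from an estimated curve would also require a stability estimate, which we have not proved.

## 8. Appendix

**Proof of Proposition 6.1.** Take $\alpha>\frac12$ and put $\kappa=2(1-\alpha)$. The equal mixture of the two distributions is again of the form (6.1) and has the same curve $a=h^2$. From now on, $g$, $G$ and $P_q$ refer to this mixture. As in Theorem 4.3, it suffices to prove that harmonic functions on $(0,\infty)$ are constant.

By (3.2), $\kappa w(v)=\big(\pi v\sqrt{v-1}\big)^{-1}\mathbb 1_{\{v>1\}}$. This is the density of a random variable $V>1$, and (3.3) becomes
$$\kappa\,G(q)=\mathbb E\big[G(q+a(q)V)\big].\tag{8.1}$$

*Step 1: properties of the curve.* By (6.1), $g$ and $G$ are decreasing and log-convex, and $q^{N/2}G(q)$ is bounded. For $q<\tilde q$, the ratio $g(\tilde q+y^2)/g(q+y^2)$ is non-decreasing in $y>0$. So $|Y|$ increases stochastically with $q$, and $a$ is non-decreasing.

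Put $b(q)=q+a(q)$ and $\rho=G(b(q))/G(q)$. For $v\ge1$, log-convexity and monotonicity give $\rho^v\le G(q+a(q)v)/G(q)\le\rho$. Let $\vartheta\in(0,1)$ solve $\mathbb E[\vartheta^V]=\kappa$. Then (8.1) yields
$$\kappa\le\frac{G(b(q))}{G(q)}\le\vartheta.\tag{8.2}$$

*Step 2: a bound on overshoots.* Fix $x,y>0$. Let $z_0=\min\{x,y\}$, $z_{j+1}=b(z_j)$ and $I_j=[z_j,z_{j+1})$. Since $a$ is positive and non-decreasing, $z_j\to\infty$.

Let $(Z_n)$ be the Markov chain with transition kernel $P$, started from $x$ or from $y$. Since $Z_{n+1}\ge b(Z_n)$ and $b$ is increasing, the chain visits each $I_j$ at most once. For $z\in I_i$ and $k>i$, (8.2) gives
$$P_z\big([z_k,\infty)\big)\le\frac{G(z_k)}{\kappa\,G(z)}\le\kappa^{-1}\vartheta^{k-i-1}.$$
Choose an integer $L\geq 1$ with $\vartheta^L\le\kappa(1-\vartheta)/2$. Let $z_j>\max\{x,y\}$, and let $n_j$ be the first time at which $Z_n\ge z_j$. This stopping time is bounded. Summing over $i<j$, we get
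$$\mathbb P(Z_{n_j}\ge z_{j+L})\le\frac{\vartheta^L}{\kappa(1-\vartheta)}\le\frac12.\tag{8.3}$$

*Step 3: a Doeblin minorization.* By (8.2), $G(z_j)\ge\kappa^jG(z_0)$. Since $q^{N/2}G(q)$ is bounded, it follows that $a(z_j)\le z_{j+1}=O(\kappa^{-2j})$. With $M=2\kappa^{-2(L+2)}$, there are therefore infinitely many $j$ such that
$$a(z_{j+L+2})\le M\,a(z_j).$$
Fix such a $j$ with $z_j>\max\{x,y\}$, and put $J=I_{j+L+1}$. For $z\in[z_j,z_{j+L})$ and $u\in J$, we have
$$1<\frac{u-z}{a(z)}\le(L+2)M,\qquad\frac{G(u)}{G(z)}\ge\kappa^{L+2},\qquad a(z)\le|J|.$$
The kernel $w$ is decreasing on $(1,\infty)$. By (3.4), $P_z$ thus dominates $\delta$ times the uniform distribution on $J$, where
$$\delta=\kappa^{L+2}\,w\big((L+2)M\big)>0$$
depends only on $\alpha$.

*Step 4: conclusion.* Let $f$ be harmonic with $0\le f\le1$, and let $\bar f$ be its average on $J$. Optional stopping at $n_j$, together with (8.3) and Step 3, gives
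$$f(x)\ge\tfrac\delta2\,\bar f,\qquad1-f(y)\ge\tfrac\delta2\,(1-\bar f).$$
Hence $f(y)-f(x)\le1-\frac\delta2$ for all $x,y>0$. A non-constant harmonic function, normalized to have infimum $0$ and supremum $1$, would violate this bound. □
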